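\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

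\title{Linear Coefficient-to-Basis Networks: Solving a Nonlinear Inverse Problem without Hidden Layers, with Sharp Stability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coefficient-to-Basis Network (C2BNet) learns the map from a PDE solution to the PDE parameter by composing a deep coefficient network with a linear basis layer. We ask whether the coefficient network must be nonlinear when the inverse problem is. For the planar diffusion equation with a localized source and piecewise constant unknown conductivities, the answer is no. Suppose a region meets the known background in a corner whose angle is an irrational multiple of $\pi$. Then its conductivity is, up to an error $\varepsilon$, a fixed linear combination of $O(\log^2(1/\varepsilon))$ point values of one solution. This holds on every bounded range of contrasts, even when the boundary data and the medium elsewhere are unknown. Truncated linear least squares therefore learns $d$ conductivities from $n$ samples with squared error $O(d\log^3n/n)$. The cost of linearity is stability: our linear map has norm $\exp(O(\log^2(1/\varepsilon)))$, and we prove a matching lower bound in a wedge geometry, although the nonlinear inverse is Lipschitz. Rational angles are covered under a geometric condition, without which linear inversion can fail.
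\end{abstract}

\section{Introduction}

Many tasks in scientific computing amount to learning a map between function spaces from examples. Architectures such as PCANet \cite{pca}, DeepONet \cite{deeponet} and the Fourier neural operator \cite{fno} combine linear encoding and decoding with nonlinear layers. These layers are included because the target operator is nonlinear.

The available theory follows the same division. Linear estimators are analyzed for linear operators \cite{dehoop}. For Lipschitz targets, deep networks attain rates governed by the intrinsic dimension of the data \cite{chen}, and for analytic targets, networks and nonlinear kernels attain faster rates \cite{adcock,alberti}. For inverse problems, Zhang, Liu, Liao and Lin \cite{c2b} observed that the unknown parameter often lies in a low-dimensional linear space, while the solutions fill a curved manifold. Their leading example is a piecewise constant diffusivity. Their Coefficient-to-Basis Network (C2BNet) accordingly uses a deep ReLU network to compute coefficients and one linear layer to expand them in a basis. Up to logarithms and a projection error, its squared generalization error is $O(n^{-2/(2+d_1)})$ on a $d_1$-dimensional input manifold.

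Linear reconstructions of conductivities have a long history as approximations. Adler and Guardo \cite{adler} trained one on simulated data, and Hyv\"onen and Mustonen \cite{hyvonen} studied how to reduce the linearization error. Harrach and Seo \cite{harrachseo} proved that one linearization step preserves the outer shape of a perturbation, a result that does not recover its values. Two-stage methods \cite{koers} and convex reformulations \cite{harrach} do recover values, but through nonlinear maps of the data.

Two recent works are closest in spirit to ours. Savinson, Norris, Mishra and Lanthaler \cite{savinson} showed that linear readouts of a linear optical system are universal when many trainable copies of the input are written into its material parameters. In an inverse problem the system cannot be designed in this way. C\^arstea \cite{carstea} read the mean of a random potential, and of a reciprocal conductivity, from the symbol of the averaged Green's operator. That operation is linear, but it uses the response to all sources.

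In this paper we ask whether the coefficient network of C2BNet needs any nonlinearity for piecewise constant diffusivities. We show that corners of the interfaces make it unnecessary. The expansion of a solution at a corner is classical \cite{kellogg}, and corners have long been used to identify polygons from one measurement \cite{friedman,ikehata,liutsou}. We use the expansion differently: it lets us \emph{multiply the solution by the unknown conductivity} through a linear operation that does not depend on that conductivity. Our contributions are the following.
\begin{itemize}
\item We prove that a C2BNet without hidden layers approximates the inverse operator to any accuracy $\varepsilon$, from $O(\log^2(1/\varepsilon))$ point values per unknown. No smallness of the contrast is assumed.
\item We prove that truncated linear least squares has squared generalization error $O(d\log^3n/n)$ on every output grid. Neither exponent depends on $d$, and the input set may be infinite-dimensional.
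\item We show that the smallest norm of a linear inverse of accuracy $\varepsilon$ is at most $\exp(C\log^2(1/\varepsilon))$, and that this order cannot be improved in general. Nonlinear inversion, by contrast, is Lipschitz stable.
\end{itemize}

Section \ref{sec.prelim} collects a definition and three known results. Section \ref{sec.model} describes the problem and the network, and Section \ref{sec.theory} states the theory. Section \ref{sec.examples} gives examples and a counterexample, and Section \ref{sec.conclusion} concludes. Proofs are in the appendices.

{\bf Notations}: We identify $\RR^2$ with $\CC$ and write $z=x+iy=re^{i\theta}$. Vectors and matrices are bold. Positive constants $c,C$ may change from line to line. For a measure $\nu$ on $\RR$ we set $\widehat\nu(\alpha)=\int e^{i\alpha t}\,d\nu(t)$.

\section{Preliminary}\label{sec.prelim}

\begin{definition}[Exposed corner]
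Let $\Omega'$ and $B$ be disjoint open subsets of $\CC$. We say that $\Omega'$ has a corner of angle $\omega\in(0,2\pi)\setminus\{\pi\}$ exposed to $B$ in an open disc $U$ if $S=\Omega'\cap U$ is a sector of angle $\omega$ with vertex at the center of $U$, and $B\cap U=U\setminus\overline S$. Polar coordinates at the corner are chosen so that $B\cap U$ is given by $|\theta|<\varphi$, where $\varphi=\pi-\omega/2$.
\end{definition}

\begin{lemma}[Ingham \cite{ingham}]\label{lem.ingham}
Let the real numbers $\beta_j$ have mutual distances at least $g>0$, and let $T>\pi/g$. There is $c>0$ such that $\int_{-T}^T|\sum_ja_je^{i\beta_jt}|^2dt\ge c\sum_j|a_j|^2$ for all finite sums.
\end{lemma}

\begin{lemma}[Two-constants theorem, {\cite[Section 4.3]{ransford}}]\label{lem.two}
Let $O\subset\CC$ be a bounded domain containing a closed disc $V$ and a compact set $\gamma$. There is $\vartheta\in(0,1)$ such that $\sup_\gamma|g|\le(\sup_V|g|)^\vartheta(\sup_O|g|)^{1-\vartheta}$ for all bounded holomorphic $g$ on $O$.
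\end{lemma}

\begin{lemma}[{\cite[Theorem 11.3]{gyorfi}}]\label{lem.ls}
Let $(\ub,t)$ be random in $\RR^D\times\RR$, with $m(\ub)=\EE[t\,|\,\ub]$, $|m|\le\Lambda$ and $\operatorname{Var}(t\,|\,\ub)\le s^2$. Let $\widehat m$ be the least squares fit to $n$ independent copies over a linear space $\mathcal L$, truncated to $[-\Lambda,\Lambda]$. Then, with a universal constant $C$,
\[
\EE|\widehat m(\ub)-m(\ub)|^2\le C\max\{s^2,\Lambda^2\}\frac{(1+\log n)\dim\mathcal L}{n}+8\inf_{a\in\mathcal L}\EE|a(\ub)-m(\ub)|^2 .
\]
\end{lemma}

\section{Linear C2BNet for the inverse conductivity problem}\label{sec.model}

Let $\Omega\subset\RR^2$ be a bounded domain. From one solution of
\begin{equation}\label{eq.pde}
-\nabla\cdot(\kappa\nabla u)=f
\end{equation}
we want the constant values $w_1,\dots,w_d$ of $\kappa$ on given regions $\Omega_1,\dots,\Omega_d$.

\begin{assumption}\label{as.geometry}
The sets $B,\Omega_1,\dots,\Omega_d\subset\Omega$ are open and disjoint, and $B$ is connected. The source $f$ is bounded, is supported in a closed disc $W\subset B$, and has $\int f=1$. Each $\Omega_k$ has a corner of angle $\omega_k$ exposed to $B$ in a disc $U_k\subset\Omega\setminus W$.
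\end{assumption}

The set $B$ is a background of known conductivity $1$, and $W$ models an injection well. Fix $\Lambda>1$ and $M>0$, and put
\[
v_{\wb}=1+\sum_{k=1}^d(w_k-1)\mathbf 1_{\Omega_k}.
\]
Let $\cP$ be the set of pairs $(u,\wb)$ such that $\wb\in[\Lambda^{-1},\Lambda]^d$, $\|u\|_{H^1(\Omega)}\le M$, and $u$ is a weak solution of \eqref{eq.pde} with $\kappa=v_{\wb}$ in each of the sets $B,U_1,\dots,U_d$. No boundary condition is imposed, and no equation is imposed outside these sets. The target operator is $\Psi:u\mapsto v_{\wb}$. That $u$ determines $\wb$ will follow from Theorem \ref{thm.approx}.

\subsection{Architecture and training}

As in \cite{c2b}, the input is discretized as $\ub=S_{\cX}(u)\in\RR^{D_1}$ and the output as $S_{\cY}(v_{\wb})\in\RR^{D_2}$. Here both maps evaluate at finitely many points. A \emph{linear C2BNet} is a map
\[
\ub\longmapsto\Ab\ub\longmapsto S_{\cY}(v_{\Ab\ub}),\qquad \Ab\in\RR^{d\times D_1}.
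\]
Its coefficient network is a single matrix, so the whole network is affine.

Given pairs $(\ub_i,\widehat{\mathbf v}_i)_{i=1}^n$, we minimize $\sum_i\|a(\ub_i)-\widehat{\mathbf v}_i\|_2^2$ over all affine maps $a:\RR^{D_1}\to\RR^{D_2}$. We denote by $\widehat\Psi$ a minimizer with its output entries truncated to $[-\Lambda,\Lambda]$. The truncation serves only the statistical analysis. Changing the output grid changes the right-hand sides of this least squares problem and leaves its design matrix unchanged.

\subsection{Multiplying by the unknown at a corner}

The idea of the construction is as follows. Near a corner, $u$ is a sum of modes $r^\alpha\Theta(\theta)$ whose exponents depend on the conductivity $w$. The relation between them can be solved for $w$. For even modes it reads
\begin{equation}\label{eq.idea}
w=-\frac{\tan(\alpha\varphi)}{\tan(\alpha\omega/2)},
\end{equation}
and for odd modes the right-hand side is inverted. The dilation $r\mapsto sr$ multiplies a mode by $s^\alpha$. A combination of dilations that imitates the right-hand side of \eqref{eq.idea} therefore turns $u$ into $wu$. Analytic continuation, which is also linear, carries $wu$ to the well, where its total flux equals $w$.

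The main obstacle is that the poles of \eqref{eq.idea} come arbitrarily close to possible exponents. We cancel the nearby poles by averaging over rotations in a way that preserves the flux.

\section{Approximation, generalization and stability theory}\label{sec.theory}

We need one condition on the corners.

\begin{assumption}\label{as.angle}
For each $k$, one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\omega_k/\pi$ is irrational.
\item $\omega_k/\pi=p/q$ in lowest terms. There are $\tau\in(\pi/q)\ZZ$ with $0<|\tau|<\pi-\omega_k/2$ and a path $\Gamma\subset B$ from the ray $\theta=-\tau$ in $U_k$ to $W$, such that the rotation by $2\tau$ about the corner maps $\Gamma\cup W$ into $B\setminus W$.
\end{enumerate}
\end{assumption}

Case (i) involves no Diophantine condition. For a right angle, the rotation in case (ii) is a half-turn. Section \ref{sec.examples} shows that rational angles do require an extra condition.

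\subsection{Approximation theory}

\begin{theorem}\label{thm.approx}
Suppose Assumptions \ref{as.geometry} and \ref{as.angle} hold. For every $\varepsilon\in(0,1/2)$ there are
\[
D_1\le Cd\log^2(1/\varepsilon)
\]
points in $B\setminus W$, defining $S_{\cX}$, and a matrix $\Ab\in\RR^{d\times D_1}$ such that
\begin{equation}\label{eq.approx}
\sup_{(u,\wb)\in\cP}\|\Ab S_{\cX}(u)-\wb\|_\infty\le\varepsilon .
\end{equation}
Every row of $\Ab$ has $\ell^1$ norm at most $\exp(C\log^2(1/\varepsilon))$. Here $C=\max_kC_k$, where $C_k$ depends only on $\Lambda,M,B,W$ and the $k$-th corner.
\end{theorem}

Theorem \ref{thm.approx} is proved in Appendix \ref{ap.approx}. It gives a linear C2BNet with uniform error $\varepsilon$ on every output grid. Unlike the error of a linearization, this error tends to zero while the parameter range stays fixed. All the points lie in the background, so no value of $u$ inside an unknown region is used. They are graded towards the corners, but a uniform grid also works.

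\begin{corollary}\label{cor.grid}
Under the same assumptions there is $C$ with the following property. For every $\varepsilon\in(0,1/2)$ and every square grid of mesh size $h\le\varepsilon^C$, the bound \eqref{eq.approx} can be achieved with $D_1\le Cd\log^4(1/\varepsilon)$ nodes of that grid.
\end{corollary}

Corollary \ref{cor.grid} is proved in Appendix \ref{ap.grid}.

\subsection{Generalization error}

Let $(u_i,\wb_i)_{i=1}^n$ be independent samples from a probability distribution $\rho$ on $\cP$. The training data $\mathcal S$ consist of $\ub_i=S_{\cX}(u_i)$ and $\widehat{\mathbf v}_i=S_{\cY}(v_{\wb_i})+\boldsymbol\xi_i$. As in \cite{c2b}, only the outputs are noisy.

\begin{assumption}\label{as.noise}
The vectors $\boldsymbol\xi_i$ are i.i.d.\ and independent of the samples. Their entries have mean zero and variance at most $\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm.gen}
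Suppose Assumptions \ref{as.geometry}--\ref{as.noise} hold and $n\ge5$. Let $S_{\cX}$ be given by Theorem \ref{thm.approx} with $\varepsilon=n^{-1/2}$. For every $\rho$ and every output grid,
\[
\EE_{\mathcal S}\EE_{\rho}\left[\frac1{D_2}\big\|\widehat\Psi\circ S_{\cX}(u)-S_{\cY}\circ\Psi(u)\big\|_2^2\right]\le C\,\frac{d\log^3n}{n},
\]
where $C$ depends only on $\sigma$, $\Lambda$ and the constant in Theorem \ref{thm.approx}. With suitable nodes of a square grid of small mesh size $h$ as inputs, the bound is $C(d\log^5n/n+h^c)$.
\end{theorem}

Theorem \ref{thm.gen} is proved in Appendix \ref{ap.gen}. For this problem it replaces the rate $n^{-2/(2+d_1)}$ of \cite{c2b} by the parametric rate, up to logarithms, provided the input points are refined with $n$. It needs no manifold assumption, and the estimator is computed by linear algebra.

\subsection{Stability}

For $\ell\in L^2(\Omega)$ and $b\in\RR$ define
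\[
\err_k(\ell,b)=\sup_{(u,\wb)\in\cP}|\langle\ell,u\rangle+b-w_k|,\qquad
\cN_k(\varepsilon)=\inf\{\|\ell\|_{L^2}:\err_k(\ell,b)\le\varepsilon\text{ for some }b\}.
\]
Thus $\cN_k(\varepsilon)$ is the least noise amplification of an affine method that sees the entire solution and has accuracy $\varepsilon$.

\begin{theorem}\label{thm.stab}
Suppose Assumptions \ref{as.geometry} and \ref{as.angle} hold.
\begin{enumerate}[label=(\roman*)]
\item $\|\wb-\wb'\|_\infty\le C\|u-u'\|_{L^2(\Omega)}$ for all $(u,\wb),(u',\wb')\in\cP$.
\item $\cN_k(\varepsilon)\le\exp(C\log^2(1/\varepsilon))$ for all $k$ and all $\varepsilon\in(0,1/2)$.
\item Let $d=1$, and suppose that the closed infinite sector extending $\Omega_1\cap U_1$ does not meet $B$. If $M$ is sufficiently large, then for all small $\varepsilon$,
\[
\cN_1(\varepsilon)\ge\exp(c\log^2(1/\varepsilon)).
\]
\end{enumerate}
The constants depend only on the geometry, $f$, $\Lambda$ and $M$.
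\end{theorem}

\begin{corollary}\label{cor.noise}
In the setting of Theorem \ref{thm.stab}(iii), let $u$ be observed with an arbitrary error of $L^2$ norm at most $\eta$. For small $\eta$, the optimal worst-case error $\mathcal E(\eta)$ of continuous affine methods for $w_1$ satisfies
\[
\exp\big(-C\sqrt{\log(1/\eta)}\big)\le\mathcal E(\eta)\le\exp\big(-c\sqrt{\log(1/\eta)}\big).
\]
A nonlinear method achieves error $C\eta$.
\end{corollary}

Both statements are proved in Appendix \ref{ap.stab}. They identify what nonlinearity contributes in this problem. Affine methods already give arbitrary accuracy and a nearly parametric rate, but in this geometry they cannot give any H\"older rate under input noise.

\section{Examples}\label{sec.examples}

\subsection{Polygonal inclusions}

Let $\Omega_1,\dots,\Omega_d$ be simple polygons with disjoint closures in $\Omega=(0,1)^2$. Let $B$ be the complement of these closures, and impose $u=0$ on $\partial\Omega$. The solutions form a $d$-parameter family of the kind that motivates \cite{c2b}, and they belong to $\cP$ for large $M$. No continuous affine functional returns $w_k$ exactly, because $u$ is analytic in $w_k\in(0,\infty)$ and stays bounded as $w_k\to\infty$. Nevertheless, Theorems \ref{thm.approx} and \ref{thm.gen} apply as soon as each polygon has one angle outside $\pi\mathbb Q$. This holds for almost every choice of vertices.

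\subsection{Rectangular inclusions}

Let $\Omega=(0,1)^2$, $\Omega_1=(0.5,0.7)\times(0.5,0.6)$ and $B=\Omega\setminus\overline{\Omega_1}$. Put the well in the upper left quarter of $\Omega$. The half-turn about the corner $(0.5,0.5)$ maps this quarter to the lower right one, so Assumption \ref{as.angle}(ii) holds. Other positions of a rectangle behave differently.

\begin{proposition}\label{prop.rational}
Suppose Assumption \ref{as.geometry} holds with $d=1$ and $\omega_1=\pi p/q$, and that the closed infinite sector extending the corner does not meet $B$. Let $G$ be the group generated by the reflections in the $q$ lines through the corner whose angles with an edge are multiples of $\pi/q$. Suppose that $gW\cap\Omega=\emptyset$ for all $g\in G\setminus\{\mathrm{id}\}$. Then, for large $M$, there is a subfamily of $\cP$ on which $u$ determines $w_1$, but every affine functional of $u$ has worst-case error at least $c(\Lambda)>0$.
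\end{proposition}

Proposition \ref{prop.rational} is proved in Appendix \ref{ap.rational}. It applies to $\Omega_1=(3/4,1)^2$ in the unit square with $W\subset(0,1/2)^2$. If one edge at $(3/4,3/4)$ is turned by an arbitrarily small irrational multiple of $\pi$, then Theorems \ref{thm.approx}--\ref{thm.stab} all apply instead.

\section{Conclusion}\label{sec.conclusion}

For piecewise constant conductivities with admissible corners, the coefficient network of C2BNet can be a single matrix, and linear least squares learns the inverse operator at a nearly parametric rate. The resulting loss of stability is quasi-polynomial in $1/\varepsilon$, and this order is sharp in a wedge.

The results concern a fixed planar geometry. Their constants deteriorate for small corners and narrow passages to the well, and the size of the weights limits the accuracy attainable in finite precision. We have not determined whether $\log^2(1/\varepsilon)$ points are necessary, or whether the lower bound persists when the boundary data are known. Smooth coefficients and regions without an exposed corner are not covered.

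\begin{thebibliography}{99}\small
\bibitem{adcock} B. Adcock, N. Dexter and S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. \emph{NeurIPS}, 2024.
\bibitem{adler} A. Adler and R. Guardo. A neural network image reconstruction technique for electrical impedance tomography. \emph{IEEE Trans. Med. Imaging} 13, 1994.
\bibitem{alberti} G. S. Alberti, M. Holzleitner, L. Rosasco and M. Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612, 2026.
\bibitem{pca} K. Bhattacharya, B. Hosseini, N. B. Kovachki and A. M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.} 7, 2021.
\bibitem{carstea} C. I. C\^arstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004, 2026.
\bibitem{chen} M. Chen, H. Jiang, W. Liao and T. Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks. \emph{Inf. Inference} 11, 2022.
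\bibitem{dehoop} M. V. de Hoop, N. B. Kovachki, N. H. Nelsen and A. M. Stuart. Convergence rates for learning linear operators from noisy data. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.
\bibitem{friedman} A. Friedman and V. Isakov. On the uniqueness in the inverse conductivity problem with one measurement. \emph{Indiana Univ. Math. J.} 38, 1989.
\bibitem{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{harrach} B. Harrach. The Calder\'on problem with finitely many unknowns is equivalent to convex semidefinite optimization. \emph{SIAM J. Math. Anal.} 55, 2023.
\bibitem{harrachseo} B. Harrach and J. K. Seo. Exact shape-reconstruction by one-step linearization in electrical impedance tomography. \emph{SIAM J. Math. Anal.} 42, 2010.
\bibitem{hyvonen} N. Hyv\"onen and L. Mustonen. Generalized linearization techniques in electrical impedance tomography. \emph{Numer. Math.} 140, 2018.
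\bibitem{ikehata} M. Ikehata. On reconstruction in the inverse conductivity problem with one measurement. \emph{Inverse Problems} 16, 2000.
\bibitem{ingham} A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.} 41, 1936.
\bibitem{kellogg} R. B. Kellogg. Singularities in interface problems. In \emph{Numerical Solution of Partial Differential Equations II}. Academic Press, 1971.
\bibitem{koers} G. Koers, B. Szab\'o and A. van der Vaart. Linear methods for non-linear inverse problems. arXiv:2411.19797, 2024.
\bibitem{fno} Z. Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem{liutsou} H. Liu and C.-H. Tsou. Stable determination of polygonal inclusions in Calder\'on's problem by a single partial boundary measurement. \emph{Inverse Problems} 36, 2020.
\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.} 3, 2021.
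\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{russell} D. L. Russell. Nonharmonic Fourier series in the control theory of distributed parameter systems. \emph{J. Math. Anal. Appl.} 18, 1967.
\bibitem{savinson} B. Savinson, D. J. Norris, S. Mishra and S. Lanthaler. Universality of physical neural networks with multivariate nonlinearity. arXiv:2509.05420, 2025.
\bibitem{c2b} Z. Zhang, H. Liu, W. Liao and G. Lin. Coefficient-to-Basis Network: a fine-tunable operator learning framework for inverse problems with adaptive discretizations and theoretical guarantees. arXiv:2503.08642, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of main results}

\subsection{Proof of Theorem \ref{thm.approx}}\label{ap.approx}

We construct one row of $\Ab$, so we fix $k$ and drop it from the notation. After a similarity, which preserves $\|\nabla u\|_{L^2}$ and the total source, $U$ is the unit disc and $B\cap U$ is the sector $|\theta|<\varphi$. Put $\psi=\omega/2$, $r_0=1/6$, $\lambda_0=(\Lambda-1)/(\Lambda+1)$, and
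\begin{gather*}
X(\alpha)=\sin(\alpha\varphi)\cos(\alpha\psi),\qquad Y(\alpha)=\cos(\alpha\varphi)\sin(\alpha\psi),\\
\Sigma=\{\alpha\ge0:\ |\sin\pi\alpha|\le\lambda_0|\sin((\pi-\omega)\alpha)|\}.
\end{gather*}
Since $\varphi+\psi=\pi$,
\begin{equation}\label{eq.trig}
X+Y=\sin\pi\alpha,\qquad X-Y=\sin((\pi-\omega)\alpha),\qquad 4XY=\sin(\omega\alpha)\sin((2\pi-\omega)\alpha).
\end{equation}
For $(u,\wb)\in\cP$, the function $H(z)=z(u_x-iu_y)$ is holomorphic in $B\setminus W$. We use four lemmas, which are proved in Appendix \ref{ap.lemmas}.

\begin{lemma}\label{lem.expansion}
For $0<r\le1/2$ and $|\theta|<\varphi$ we have $H(z)=\sum_{m\ge1}a_mz^{\alpha_m}$, where $\alpha_m\in\Sigma\setminus\{0\}$ and $\sum_m|a_m|2^{-\alpha_m}\le C$. Each index $m$ has one of two types:
\[
(+)\quad a_m\in\RR,\ \ (X+wY)(\alpha_m)=0;\qquad\qquad(-)\quad a_m\in i\RR,\ \ (wX+Y)(\alpha_m)=0.
\]
\end{lemma}

\begin{lemma}\label{lem.filter}
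There are a finite complex measure $\nu$ with compact support in $(-\varphi,\varphi)$, a bounded domain $O\not\ni0$ containing $r_0$ and a circle $\gamma$, a number $\delta>0$, and bounded holomorphic functions $F_\pm$ on $\{\alpha\in\CC:\dist(\alpha,\Sigma)<\delta\}$, all independent of $(u,\wb)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\widetilde H(z)=\int H(e^{it}z)\,d\nu(t)$ is holomorphic and bounded by $C$ on $O$, and $i\oint_\gamma\widetilde H\,dz/z=1$.
\item $F_\pm(\alpha_m)=w\,\widehat\nu(\alpha_m)$ for every index $m$ of type $(\pm)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem.continue}
There are $\mu\in(0,1]$ and $C_0>0$ such that the following holds for every integer $J\ge1$, with $r_j=r_0e^{-\mu j/J}$. The points $r_0,\dots,r_J$ lie in $O$, and there are $c_0,\dots,c_J\in\CC$ with $\sum_j|c_j|\le e^{C_0J}$ such that every bounded holomorphic $g$ on $O$ satisfies
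\[
\Big|i\oint_\gamma g\,\frac{dz}z-\sum_{j=0}^Jc_jg(r_j)\Big|\le Ce^{-cJ}\sup_O|g| .
\]
\end{lemma}

\begin{lemma}\label{lem.poly}
Let $E\subset[0,1]$ and $0<s\le1$. Let $g$ be holomorphic with $|g|\le1$ on $\{x\in\CC:\dist(x,E)<5s\}$. For every integer $N\ge1$ there is a polynomial $P$ of degree at most $CN/s$ with
\[
|P-g|\le Cs^{-1}4^{-N}\ \text{ on }E,\qquad |P|\le2+Cs^{-1}4^{-N}\ \text{ on }[0,1].
\]
The constant $C$ is absolute.
\end{lemma}

\noindent{\bf Multiplying by $w$.} Fix an integer $K\ge C_0+1$ and let
\[
E=\{e^{-\mu\alpha/J}:\alpha\in\Sigma,\ \alpha\le KJ\}\subset[e^{-K},1].
\]
The functions $F_\pm(-(J/\mu)\log x)$ are holomorphic and uniformly bounded within distance $c/J$ of $E$. Lemma \ref{lem.poly} with $N=KJ$ gives polynomials $P_\pm(x)=\sum_lp_l^\pm x^l$ of degree at most $CJ^2$, bounded by $C$ on $[0,1]$, with
\begin{equation}\label{eq.mult}
|P_\pm(e^{-\mu\alpha/J})-F_\pm(\alpha)|\le Ce^{-KJ}\qquad(\alpha\in\Sigma,\ \alpha\le KJ).
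\end{equation}
By Bernstein's growth inequality, $|P_\pm|\le e^{CJ^2}$ on $|x|=2$. Cauchy's estimates then give $\sum_l|p_l^\pm|\le e^{CJ^2}$.

On the positive real axis, $\Re H$ is the sum of the terms of type $(+)$, and $i\Im H$ is the sum of those of type $(-)$. Define $r_j=r_0e^{-\mu j/J}$ for all $j\ge0$. Then
\[
R_j:=\sum_l\big(p_l^+\Re H(r_{j+l})+ip_l^-\Im H(r_{j+l})\big)=\sum_ma_mP_\pm(e^{-\mu\alpha_m/J})\,r_j^{\alpha_m},
\]
where the sign is the type of $m$. Lemma \ref{lem.filter}(ii) gives
\[
w\widetilde H(r_j)=\sum_ma_m\,w\,\widehat\nu(\alpha_m)\,r_j^{\alpha_m}=\sum_ma_mF_\pm(\alpha_m)\,r_j^{\alpha_m}.
\]
For $\alpha_m\le KJ$ we use \eqref{eq.mult}. For $\alpha_m>KJ$ we use the boundedness of $P_\pm$ and $F_\pm$, and $r_j^{\alpha_m}\le3^{-KJ}2^{-\alpha_m}$. By Lemma \ref{lem.expansion},
\begin{equation}\label{eq.R}
|R_j-w\widetilde H(r_j)|\le Ce^{-KJ}.
\end{equation}

\noindent{\bf Reading off $w$.} Apply Lemma \ref{lem.continue} to $g=w\widetilde H$. By Lemma \ref{lem.filter}(i) and \eqref{eq.R},
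\begin{equation}\label{eq.grad}
\Big|w-\Re\sum_{j=0}^Jc_jR_j\Big|\le Ce^{-cJ}+Ce^{(C_0-K)J}\le Ce^{-cJ}.
\end{equation}
The approximant is a real linear combination of the components of $\nabla u(r_j)$ for $0\le j\le CJ^2$. Its coefficients do not depend on $(u,\wb)$, and their absolute values sum to at most $e^{C_1J^2}$. All the radii involved satisfy $r_j\ge e^{-CJ}$.

\noindent{\bf Passing to point values.} The function $u$ is harmonic in a disc of radius $cr_j$ about $r_j$, with Dirichlet energy at most $M^2$. Its Taylor polynomial $T_N$ of total degree $N$ at $r_j$ therefore satisfies, after decreasing $c$,
\begin{equation}\label{eq.taylor}
|u(z)-T_N(z)|\le C\big(C|z-r_j|/r_j\big)^{N+1}\qquad(|z-r_j|\le cr_j).
\end{equation}
Replace each partial derivative in \eqref{eq.grad} by a forward difference with step $e^{-C_2J^2}$. By \eqref{eq.taylor} with $N=1$, the total change is at most $e^{-J}$ if $C_2$ is large. We obtain a combination of $O(J^2)$ values of $u$ in $B\cap U$, with coefficient sum at most $e^{CJ^2}$ and error at most $Ce^{-cJ}$. Take $J=\lceil C\log(1/\varepsilon)\rceil$ and collect the points of the $d$ corners.\qed

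\subsection{Proof of Corollary \ref{cor.grid}}\label{ap.grid}

In \eqref{eq.grad}, replace $\nabla u(r_j)$ by the gradient at $r_j$ of the tensor product Lagrange interpolant on a block of $(J+1)^2$ grid nodes surrounding $r_j$. This rule is exact for polynomials of total degree $J$, and its coefficients have absolute sum at most $C^J/h$. By \eqref{eq.taylor} with $N=J$, its error is at most
\[
C^Jh^{-1}(CJh/r_j)^{J+1}\le e^{CJ^2}h^J .
\]
If $h\le e^{-C_3J}$ with $C_3$ large, then the blocks lie in the discs of \eqref{eq.taylor}, and the total change in \eqref{eq.grad} is at most $e^{-J}$. Each corner uses $O(J^4)$ nodes. Choose $J$ as before.\qed

\subsection{Proof of Theorem \ref{thm.gen}}\label{ap.gen}

The least squares problem decouples over the output nodes. At a fixed node, the true value $v$ is either $1$ or a fixed entry of $\wb$. By Theorem \ref{thm.approx} there is an affine function $a$ with $|a(\ub)-v|\le\varepsilon$ on $\cP$. The regression function $m(\ub)=\EE[v\,|\,\ub]$ then satisfies $|m|\le\Lambda$, $|m-a|\le\varepsilon$ and $|m-v|\le2\varepsilon$. Given $\ub$, the noisy response has variance at most $\sigma^2+\varepsilon^2$. By Lemma \ref{lem.ls},
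\[
\EE|\widehat m(\ub)-v|^2\le2\,\EE|\widehat m(\ub)-m(\ub)|^2+8\varepsilon^2\le C(\sigma^2+\Lambda^2)\frac{(D_1+1)\log n}{n}+24\varepsilon^2 .
\]
Average over the nodes, and insert $\varepsilon=n^{-1/2}$ and $D_1\le Cd\log^2n$. For a square grid, use Corollary \ref{cor.grid} with $\varepsilon=\max\{n^{-1/2},h^{1/C}\}$.\qed

\subsection{Proof of Theorem \ref{thm.stab} and Corollary \ref{cor.noise}}\label{ap.stab}

\noindent{\bf Part (i).} Fix $k$ and write $U=U_k$ and $S=\Omega_k\cap U$. Let $\mathcal T$ consist of the functions $\chi\in C_c^\infty(U)$ that vanish near the vertex and have zero normal derivative on both edges. This space is dense in $H_0^1(U)$: a point has zero capacity, and a normal derivative can be removed in a thin strip at arbitrarily small $H^1$ cost. For $\chi\in\mathcal T$ set
\[
A_\chi(u)=\int_Su\,\Delta\chi=-\int_S\nabla u\cdot\nabla\chi,\qquad
B_\chi(u)=\int_{U\setminus S}u\,\Delta\chi=-\int_{U\setminus S}\nabla u\cdot\nabla\chi .
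\]
The equation in $U$ is equivalent to $B_\chi(u)+w_kA_\chi(u)=0$ for all $\chi\in\mathcal T$.

If all $A_\chi(u)$ vanished for some pair in $\cP$, then $u$ would solve this equation for every value of $w_k$, contradicting Theorem \ref{thm.approx}. The set $\cP$ is compact in the weak topology of $H^1(\Omega)\times\RR^d$, and each $A_\chi$ is weakly continuous. Hence there are finitely many $\chi$ for which $\max_\chi|A_\chi(u)|\ge c$ on $\cP$. The claim follows from
\[
(w_k-w_k')A_\chi(u)=-B_\chi(u-u')-w_k'A_\chi(u-u').
\]

\noindent{\bf Part (ii).} Every point used in Appendix \ref{ap.approx} is the center of a disc of radius $e^{-CJ}$ in which $u$ is harmonic. Replace the point value by the mean over this disc. The value is unchanged, and the mean is an $L^2$ functional of norm at most $e^{CJ}$.

\noindent{\bf Part (iii).} Put the corner at the origin and rescale so that $\Omega$ lies in the unit disc $\DD$. This changes norms by constant factors only. For $|\lambda|\le\lambda_0$, let $\kappa_\lambda$ equal $w(\lambda)=(1+\lambda)/(1-\lambda)$ on the infinite sector and $1$ elsewhere. The next lemma is proved in Appendix \ref{ap.images}.

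\begin{lemma}\label{lem.images}
For every integer $N\ge3$ there are solutions $u_\lambda\in H^1(\DD)$ of $-\nabla\cdot(\kappa_\lambda\nabla u_\lambda)=f$ and an $H^1(\DD)$-valued polynomial $\lambda\mapsto\widetilde u_\lambda$ of degree at most $N$ such that
\[
\|u_\lambda\|_{H^1}\le e^{CN},\qquad\|u_\lambda-\widetilde u_\lambda\|_{H^1}\le e^{CN-cN^2}\qquad(|\lambda|\le\lambda_0).
\]
\end{lemma}

Let $u^0_\lambda\in H_0^1(\DD)$ solve the same equation. Its norm is bounded uniformly in $\lambda$, and we take $M$ to be at least twice this bound. For a large constant $C'$, both $u^0_\lambda$ and $u^0_\lambda+e^{-C'N}(u_\lambda-u^0_\lambda)$ give pairs in $\cP$ with parameter $w(\lambda)$.

Suppose $\err_1(\ell,b)\le\varepsilon$. Applying this bound to both pairs yields $|\langle\ell,u_\lambda\rangle+b-w(\lambda)|\le3e^{C'N}\varepsilon$. Hence the polynomial $p(\lambda)=\langle\ell,\widetilde u_\lambda\rangle+b$ satisfies
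\[
|p(\lambda)-w(\lambda)|\le e^{CN}\big(\varepsilon+\|\ell\|_{L^2}e^{-cN^2}\big)\qquad(|\lambda|\le\lambda_0).
\]
The polynomial $Q(\lambda)=(1-\lambda)p(\lambda)-(1+\lambda)$ has degree at most $N+1$. It equals $(1-\lambda)(p-w)$ on $[-\lambda_0,\lambda_0]$, and $Q(1)=-2$. The extremal property of Chebyshev polynomials gives $|Q(1)|\le(2/\lambda_0)^{N+1}\sup_{|\lambda|\le\lambda_0}|Q|$. Therefore
\[
1\le e^{C_4N}\big(\varepsilon+\|\ell\|_{L^2}e^{-cN^2}\big).
\]
With $N=\lfloor C_4^{-1}\log(1/(2\varepsilon))\rfloor$ we get $\|\ell\|_{L^2}\ge\frac12e^{cN^2-C_4N}$, which proves (iii).

\noindent{\bf The corollary.} The worst-case error of $(\ell,b)$ on noisy inputs equals $\err_1(\ell,b)+\eta\|\ell\|_{L^2}$. For the upper bound, use (ii) with $\log(1/\varepsilon)=c\sqrt{\log(1/\eta)}$ and $c$ so small that $\eta\|\ell\|_{L^2}\le\sqrt\eta$. For the lower bound, take $\log(1/\varepsilon)=C\sqrt{\log(1/\eta)}$ with $C$ large. By (iii), either $\err_1(\ell,b)>\varepsilon$ or $\eta\|\ell\|_{L^2}\ge1$. Finally, by (i), returning the parameter of any pair in $\cP$ consistent with the observation gives error at most $C\eta$.\qed

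\subsection{Proof of Proposition \ref{prop.rational}}\label{ap.rational}

Let $V_0=-\frac1{2\pi}\log|\cdot|*f$ and $V=\sum_{g\in G}(\det g)\,V_0\circ g$. Then $V$ is $C^1$ and $-\Delta V=f$ in $\Omega$. It vanishes on all $q$ mirror lines, which include both edges of the infinite sector. Let $\kappa_w$ equal $w$ on that sector and $1$ elsewhere. Then $u_w=V/\kappa_w$ lies in $H^1(\Omega)$ and $\kappa_w\nabla u_w=\nabla V$. So $(u_w,w)\in\cP$ for all $w\in[\Lambda^{-1},\Lambda]$, if $M$ is large.

The function $V$ is harmonic in the connected set $\Omega\setminus W$ and has nonzero flux around $W$. It therefore does not vanish identically on $\Omega_1\cap U_1$, and $u_w$ determines $w$. On the other hand, every affine functional of $u_w$ has the form $a+b/w$. The function $w$ has positive uniform distance from $\operatorname{span}\{1,1/w\}$ on $[\Lambda^{-1},\Lambda]$.\qed

\section{Proof of lemmas}\label{ap.lemmas}

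\subsection{Proof of Lemma \ref{lem.expansion}}

This is the classical corner expansion \cite{kellogg}, with bounds uniform in $w$. In $U$, the conductivity $\kappa$ is an even function of $\theta$. Choose a real orthonormal basis $(\Theta_m)_{m\ge0}$ of $L^2(\kappa\,d\theta)$ consisting of even or odd periodic solutions of $-(\kappa\Theta')'=\alpha_m^2\kappa\Theta$, with $0=\alpha_0<\alpha_1\le\cdots$. The min--max principle gives $\alpha_m\ge m/(2\sqrt\Lambda)$.

The coefficient $u_m(r)=\int u\,\Theta_m\kappa\,d\theta$ solves $r(ru_m')'=\alpha_m^2u_m$. Finite energy forces $u_m=b_mr^{\alpha_m}$, and
\[
\sum_m\alpha_mb_m^2=\int_U\kappa|\nabla u|^2\le\Lambda M^2 .
\]
For $m\ge1$ and $|\theta|<\varphi$, the function $\Theta_m$ equals $t_m\cos\alpha_m\theta$ or $t_m\sin\alpha_m\theta$. Normalization and the lower bound on $\alpha_m$ give $|t_m|\le C$. Termwise differentiation yields the series for $H$, with $a_m=\alpha_mb_mt_m$ in the even case and $a_m=-i\alpha_mb_mt_m$ in the odd case. Thus $|a_m|\le C\alpha_m^{1/2}$, which gives the stated bound.

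On the other arc, an even eigenfunction equals $t'\cos\alpha(\theta-\pi)$. Continuity of $\Theta$ and $\kappa\Theta'$ at $\theta=\varphi$ gives
\[
t\cos\alpha\varphi=t'\cos\alpha\psi,\qquad-t\sin\alpha\varphi=wt'\sin\alpha\psi .
\]
Since $(t,t')\ne0$, we have $X+wY=0$. In the odd case the conditions are $t\sin\alpha\varphi=-t'\sin\alpha\psi$ and $t\cos\alpha\varphi=wt'\cos\alpha\psi$, so $wX+Y=0$. In both cases $|X+Y|=\frac{|w-1|}{w+1}|X-Y|$, and \eqref{eq.trig} gives $\alpha_m\in\Sigma$.\qed

\subsection{Proof of Lemma \ref{lem.filter}}

We will choose $\nu$ and set
\[
F_+=-\widehat\nu\,\frac XY=\frac{-4\widehat\nu X^2}{\sin(\omega\alpha)\sin((2\pi-\omega)\alpha)},\qquad
F_-=-\widehat\nu\,\frac YX=\frac{-4\widehat\nu Y^2}{\sin(\omega\alpha)\sin((2\pi-\omega)\alpha)}.
\]
For $\omega'\in\{\omega,2\pi-\omega\}$ and $0<\delta<1/16$, the possible poles near $\Sigma$ form the sets
\[
Z(\omega')=\{\beta\in(\pi/\omega')\ZZ:\ \dist(\beta,\Sigma)<4\delta\},
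\]
both of which contain $0$. On either lattice, $|\sin((\pi-\omega)\beta)|=|\sin\pi\beta|$. The function $|\sin\pi\alpha|-\lambda_0|\sin((\pi-\omega)\alpha)|$ is $2\pi$-Lipschitz on $\RR$ and nonpositive on $\Sigma$. Hence
\begin{equation}\label{eq.near}
|\sin\pi\beta|\le8\pi\delta/(1-\lambda_0)\qquad(\beta\in Z(\omega')).
\end{equation}
We also use the flux identity
\begin{equation}\label{eq.flux}
i\oint_{\partial V}H\,\frac{dz}z=-\int_{\partial V}\partial_nu=\int_Vf,
\end{equation}
which holds for every closed disc $V\subset B$ whose boundary avoids $W$.

\noindent{\bf Irrational angles.} Let $W'\subset B$ be a slightly larger closed disc concentric with $W$, and put $\gamma=\partial W'$. Since $B\setminus W$ is connected, there is a domain $O$ containing $\gamma$ and $r_0$ with compact closure in $B\setminus W$. Choose $\tau\in(0,\varphi)$ so small that, for $|t|\le\tau$, we have $e^{it}\overline O\subset B\setminus W$, and the disc $e^{it}W'$ lies in $B$ and contains $W$ in its interior.

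Two distinct points of $Z(\omega')$ differ by $j\pi/\omega'$ for an integer $j\ne0$. By \eqref{eq.near}, $|\sin(j\pi^2/\omega')|\le16\pi\delta/(1-\lambda_0)$. The left-hand side is nonzero because $\pi/\omega'$ is irrational. Decreasing $\delta$ therefore excludes any prescribed finite set of values of $j$. We fix $\delta$ so that the mutual distances within each $Z(\omega')$ are at least $4\pi/\tau$.

By Lemma \ref{lem.ingham}, the constant function is not in the closed span of $\{e^{i\beta t}:\beta\in Z(\omega')\setminus\{0\}\}$ in $L^2(-\tau/2,\tau/2)$. As in the moment method of control theory \cite{russell}, this yields $\nu_{\omega'}\in L^2(-\tau/2,\tau/2)$ whose transform equals $1$ at $0$ and vanishes on $Z(\omega')\setminus\{0\}$. Let $\nu=\nu_\omega*\nu_{2\pi-\omega}$.

Interior estimates for harmonic functions bound $\widetilde H$ on $O$, and \eqref{eq.flux} gives $i\oint_\gamma\widetilde H\,dz/z=\widehat\nu(0)=1$. This proves (i). Each quotient $\widehat\nu_{\omega'}(\alpha)/\sin(\omega'\alpha)$ is regular on $Z(\omega')\setminus\{0\}$, and $X^2$ and $Y^2$ have double zeros at $0$. So $F_\pm$ have no poles at distance less than $4\delta$ from $\Sigma$.

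\noindent{\bf Rational angles.} With $\tau$ from Assumption \ref{as.angle}(ii), let $\nu$ be the unit mass at $-\tau$ minus the unit mass at $\tau$. Then $\widehat\nu(\alpha)=-2i\sin\tau\alpha$ vanishes on $q\ZZ$.

Enlarge $W$ slightly to a concentric closed disc $W'\subset B$ with $r_0e^{-i\tau}\notin W'$ and $e^{2i\tau}W'\subset B\setminus W$. Prolong $\Gamma$ along the ray so that it starts at $r_0e^{-i\tau}$, and stop it when it first meets $W'$. Put $\gamma=e^{i\tau}\partial W'$. Let $O$ be a connected neighborhood of $e^{i\tau}\Gamma\cup\gamma$ so small that $e^{\pm i\tau}\overline O\subset B\setminus W$. Then (i) follows from interior estimates and from \eqref{eq.flux} applied to $W'$ and $e^{2i\tau}W'$.

On the two lattices, $|\sin\pi\beta|$ takes finitely many values. For small $\delta$, \eqref{eq.near} therefore forces every $\beta\in Z(\omega')$ to be an integer with $\beta\omega\in\pi\ZZ$, so $\beta\in q\ZZ$. At a point of $q\ZZ$, exactly one of $\sin\beta\psi$ and $\cos\beta\psi$ vanishes, while $|\sin\beta\varphi|=|\sin\beta\psi|$ and $|\cos\beta\varphi|=|\cos\beta\psi|$. Thus $X$ and $Y$ both have simple zeros there. Again $F_\pm$ have no poles at distance less than $4\delta$ from $\Sigma$. Moreover, $F_\pm=0$ on $q\ZZ$.

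\noindent{\bf Boundedness of $F_\pm$.} Let $\dist(\alpha,\Sigma)<\delta$. In both cases $F_\pm$ are holomorphic in the disc of radius $3\delta$ about $\alpha$. This disc contains at most one point of each lattice, since the spacings exceed $1/2$. Hence some circle about $\alpha$ with radius in $[\delta,2\delta]$ stays at distance at least $\delta/4$ from both lattices. On this circle the denominators are bounded below and the numerators are bounded above, uniformly in $\alpha$. The maximum principle gives $|F_\pm(\alpha)|\le C$.

\noindent{\bf Property (ii).} By the relations in Lemma \ref{lem.expansion}, $X(\alpha_m)$ and $Y(\alpha_m)$ are either both nonzero or both zero. In the first case, (ii) is immediate. In the second, \eqref{eq.trig} shows that $\alpha_m$ is a positive integer with $\alpha_m\omega\in\pi\ZZ$. Then the angle is rational, $\alpha_m\in q\ZZ$, and both sides of (ii) vanish.\qed

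\subsection{Proof of Lemma \ref{lem.continue}}

Choose $s>0$ so that the closed disc of radius $10s$ about $r_0$ lies in $O$, and let $V$ be the concentric closed disc of radius $s$. Choose $\mu\in(0,1]$ with $r_0e^{-\mu}\in V$. For $0\le j,l\le J$ we have $|r_j-r_l|\ge c|j-l|/J$. On $V$, the Lagrange basis polynomials for these nodes therefore have absolute sum at most
\[
\sum_{j=0}^J\frac{(CJ)^J}{j!\,(J-j)!}\le e^{CJ}.
\]
Hermite's formula bounds the interpolation error on $V$ by $\frac{10}9(\frac29)^{J+1}\sup_O|g|$. Hence
\[
\sup_V|g|\le e^{CJ}\max_j|g(r_j)|+4^{-J}\sup_O|g| .
\]
Combine Lemma \ref{lem.two} with the inequality $x^\vartheta y^{1-\vartheta}\le4^{(1-\vartheta)J}x+4^{-\vartheta J}y$ to obtain
\[
\Big|i\oint_\gamma g\,\frac{dz}z\Big|\le e^{C_0J}\max_j|g(r_j)|+C4^{-\vartheta J}\sup_O|g| .
\]
The right-hand side defines a norm on $\CC^{J+1}\times H^\infty(O)$. By the Hahn--Banach theorem, the contour integral extends from the subspace of pairs $((g(r_j))_j,g)$ to a functional of norm at most one on the product. Its first component gives the $c_j$, and its second component is the remainder.\qed

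\subsection{Proof of Lemma \ref{lem.poly}}

We average Taylor polynomials against a Jackson-type kernel. Let $E'=\{y\in\RR:\dist(y,E)<s\}$. For $y\in E'$, let $T_y$ be the Taylor polynomial of $g$ of degree $N$ at $y$. Its $j$-th coefficient is at most $(4s)^{-j}$ in modulus. For $|x-y|\le s$ this gives $|T_y(x)-g(x)|\le4^{-N}$ and $|T_y(x)|\le2$. For $|x-y|\ge s$ it gives $|T_y(x)|\le2(|x-y|/s)^N$.

Choose an odd integer $m\in[16/s,18/s]$ and put
\[
Q(t)=\frac{\sin(m\arcsin(t/2))}{mt/2}.
\]
This is a polynomial of degree $m-1$. It satisfies $|Q(t)|\le s/(8|t|)$ for $|t|\le2$ and $Q(t)\ge1/2$ for $|t|\le1/m$. Thus $I=\int_{-s}^sQ^{2N}dt\ge(2/m)4^{-N}$. Define
\[
P(x)=I^{-1}\int_{E'}Q(x-y)^{2N}\,T_y(x)\,dy,
\]
a polynomial of degree at most $2Nm$.

Let $x\in[0,1]$. Where $|x-y|\ge s$, the integrand is at most $2\cdot64^{-N}$ in modulus. Since $|E'|\le3$, this part contributes at most $3m\,16^{-N}$. The part with $|x-y|<s$ has modulus at most $2$. If $x\in E$, that part is an exact weighted average of values $T_y(x)$, and so it is within $4^{-N}$ of $g(x)$.\qed

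\subsection{Proof of Lemma \ref{lem.images}}\label{ap.images}

We use the method of images, starting from a potential that is damped so that distant images are negligible. In the coordinates $z=e^{t+i\theta}$, $t<0$, the equation keeps its divergence form, with source $e^{2t}f$. Define $\widetilde f(t,s)=e^{2t}f(e^{t+is})$ for $|s|<\varphi$, and $\widetilde f=0$ for all other $s\in\RR$. By hypothesis, $\widetilde f$ has compact support in $\{t<0,\ |s|<\varphi\}$.

\noindent{\bf A damped potential.} For $\zeta=t+is$ with $t\le0$, let
\[
m(\zeta)=(1-\zeta/N)^{-N^2},\qquad
\Phi(\zeta)=-\frac{m(\zeta)}{2\pi}\int\frac{\widetilde f(\zeta')}{m(\zeta')\,(\zeta-\zeta')}\,dt'ds' .
\]
Then $\Phi$ is continuous, and $\bar\partial\Phi=-\widetilde f/2$ is real. Hence $\Phi=g_t-ig_s$ for a real $C^1$ function $g$ on the half-plane with $-\Delta g=\widetilde f$.

On the support of $\widetilde f$ we have $|1/m|\le e^{CN}$, so $|\nabla g|\le e^{CN}(1+|\zeta|^2/N^2)^{-N^2/2}$. It follows that $g$ has a limit at infinity, which we normalize to zero. Since $N^2/4\ge2$, we can split off a factor $(1+|\zeta|^2/N^2)^{-2}\le4N^4(1+|\zeta|)^{-4}$. Integration along rays then gives
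\begin{equation}\label{eq.damp}
|g(\zeta)|+|\nabla g(\zeta)|\le e^{CN}(1+|\zeta|)^{-3}\,(1+|\zeta|^2/N^2)^{-N^2/4}.
\end{equation}

\noindent{\bf Images.} The two edges divide the circle into the background arc $I_0$ and the inclusion arc $I_1$. An \emph{image} on an arc $I$, with amplitude $a$ and offset $s_0\ge\varphi$, is a function $a\,g(t,\pm(s_0+x))$ on $I$, extended by zero to the other arc. Here $x$ is the angular distance from one endpoint of $I$, called the entrance. The other endpoint is called the exit. An image is harmonic on its arc, since $s_0\ge\varphi$.

Each image has two children. Both enter at its exit, keep its sign $\pm$, and have offset $s_1=s_0+|I|$. The reflected child lives on $I$ and has amplitude $\varrho a$. The transmitted child lives on the other arc $I'$ and has amplitude $(1+\varrho)a$. Here
\[
\varrho=\frac{\kappa_I-\kappa_{I'}}{\kappa_I+\kappa_{I'}},
\]
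which equals $-\lambda$ for $I=I_0$ and $\lambda$ for $I=I_1$. Let $y$ be the signed angular distance beyond the exit. Near the exit, the parent and its children sum to
\[
a\,g(t,\pm(s_1+y))+\varrho a\,g(t,\pm(s_1-y))\quad(y<0),\qquad(1+\varrho)a\,g(t,\pm(s_1+y))\quad(y>0).
\]
This sum is continuous at $y=0$. Its flux is also continuous there, because $\kappa_I(1-\varrho)=\kappa_{I'}(1+\varrho)$.

Start from $g(t,\theta)$ on $I_0$. Treat both endpoints $\theta=\pm\varphi$ as exits, with $a=1$, $s_1=\varphi$ and sign $\pm$. Generation $j\ge1$ then consists of $2^{j+1}$ images with offsets at least $cj$. Their amplitudes are polynomials in $\lambda$ of degree at most $j$, bounded by $2^j$. Multiply each image of generation $N$ by a fixed smooth function of $x$ that equals $1$ near the entrance and $0$ near the exit. Let $\widetilde u_\lambda$ be the sum of the initial term and generations $1,\dots,N$. It is a polynomial in $\lambda$ of degree at most $N$, and it satisfies both transmission conditions exactly.

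\noindent{\bf Correction.} By \eqref{eq.damp} and the conformal invariance of the Dirichlet energy, the supremum and the energy of $\widetilde u_\lambda$ on $\DD\setminus\{0\}$ are at most $e^{CN}$. The origin is removable for $H^1$, so $\|\widetilde u_\lambda\|_{H^1(\DD)}\le e^{CN}$.

The only residual in the equation comes from the cutoffs, where $g$ is evaluated at $|s|\ge cN$. By \eqref{eq.damp}, this residual is at most $e^{CN-cN^2}(1+|t|)^{-3}$ in the coordinates $(t,\theta)$. Every test function $\chi\in C_c^\infty(\DD\setminus\{0\})$ satisfies
\[
\int|\chi(t,\theta)|\,d\theta\le(2\pi|t|)^{1/2}\|\nabla\chi\|_{L^2},
\]
and such functions are dense in $H_0^1(\DD)$. The residual therefore has $H^{-1}(\DD)$ norm at most $e^{CN-cN^2}$. By the Lax--Milgram theorem, it is removed by a correction in $H_0^1(\DD)$ with the same bound. Adding this correction to $\widetilde u_\lambda$ gives $u_\lambda$.\qed

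\end{document}
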